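# Smoothness Saves Evaluations but Not Time in Non-Log-Concave Sampling and Global Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothness is a standard remedy for the curse of dimensionality in sampling, log-partition estimation and global optimization. On the cube $[0,1]^d$, if all partial derivatives of a potential up to order $d$ are bounded by $B$, then $O(10^dB)$ evaluations suffice for all three tasks. However, it has remained open whether these evaluations can be processed in polynomial time, uniformly in the dimension. In this work, we show that they cannot, unless the exponential time hypothesis fails. Under its strong form, we determine the exact exponent of the running time. Estimating the maximum to any fixed non-trivial fraction of $B$ takes time $d^{(1/2+o(1))d}$. For $B\sim b\,d\log d$, sampling and log-partition estimation take time $d^{(\min\{2b,1/2\}+o(1))d}$. These exponents are the same for two bounded derivatives as for infinitely many, and are attained by grid search and rejection sampling. The proof combines a band-limited embedding with a gap reduction for satisfiability that adds no variables.

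## 1 Introduction

Gibbs distributions, with density proportional to $e^{f}$, appear throughout machine learning as Bayesian posteriors and energy-based models. Working with them involves three tasks: drawing a sample, computing the normalizing constant, and finding the maximum of $f$. Without concavity, all three are expensive in high dimension.

Smoothness offers a way to reduce this cost. If $f$ has $m$ derivatives bounded by $B$, then $n$ evaluations determine it up to an error $C_{m,d}Bn^{-m/d}$, and the exponent of $n$ no longer degrades with $d$ when $m$ is proportional to $d$. Rudi et al. (2025) and Woodworth et al. (2022) approached this rate for optimization in polynomial time. Holzmüller and Bach (2025) asked for the same in sampling and log-partition estimation: a rate close to optimal, at least up to $m=\Omega(d)$, with a running time polynomial in $n$, $d$ and $m$.

The constant $C_{m,d}$, which these works do not try to optimize, decides what such a guarantee means in high dimension. An algorithm can hide any dimension-dependent cost in it, by returning a trivial answer until $n$ is large enough to pay that cost. With unlimited computation, the constant is only exponential in $d$ when $m=d$. We therefore ask whether a polynomial-time algorithm can come close to the optimal error, constant included. Arguments that hide a bump from the algorithm cannot answer this, since they only count evaluations.

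**Contributions.** We answer the question negatively for all three tasks, under the exponential time hypothesis (Corollary 1). Under the strong exponential time hypothesis, we obtain matching upper and lower bounds on the exponent of the running time, and this exponent does not depend on $m\ge2$ (Theorem 1). The main technical step turns a sparse $k$-CNF formula on $N$ variables into $2^{o(N)}$ randomized tests on the same $N$ variables. Each test reads only $N^\gamma$ of them, for any fixed $\gamma>0$, and the tests separate satisfiable from unsatisfiable formulas with an almost perfect gap (Proposition 3).

**Outline.** Section 2 recalls the complexity hypotheses, and Section 3 defines the tasks and gives the upper bounds. Section 4 states the main theorem. Section 5 presents the two constructions behind it, and Section 6 discusses limitations. Related work, notation and proofs are in Appendices A, B and C.

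## 2 Primer on Fine-Grained Complexity

Algorithms are randomized, and time is the worst-case number of bit operations on a random-access machine. Let $\sigma_k$ be the infimum of all $c$ such that satisfiability of $k$-CNF formulas on $N$ variables can be decided with bounded error in time $O(2^{cN})$. We set
$$\sigma\doteq\sup_k\sigma_k\in[0,1].$$
We use the randomized forms of the two hypotheses of Impagliazzo and Paturi (2001). The *exponential time hypothesis* (ETH) states that $\sigma_3>0$, and hence that $\sigma>0$. The *strong exponential time hypothesis* (SETH) states that $\sigma=1$.

We also use the *sparsification lemma* of Impagliazzo, Paturi and Zane (2001). For every $k$ and $\zeta>0$, there is a constant $\Delta$ such that any $k$-CNF formula on $N$ variables can be written, in time $2^{\zeta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\zeta N}$ $k$-CNF formulas on the same variables, each with at most $\Delta N$ clauses.

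## 3 Smooth Gibbs Distributions and the Number of Evaluations

For $m\in\mathbb N\cup\{\infty\}$ and $B\ge1$, we consider the class studied by Holzmüller and Bach (2025),
$$\mathcal F_{d,m,B}\doteq\big\{f\in C^m([0,1]^d):\ \|\partial^\alpha f\|_\infty\le B\ \text{ for all }|\alpha|\le m\big\}.$$
We write $M_f\doteq\max f$ and $L_f\doteq\log\int_{[0,1]^d}e^f$, and $P_f$ for the distribution with density $e^{f-L_f}$. Given $d$ and $B$, the tasks are:

- *Optimization:* estimate $M_f$ within $\varepsilon B$ with probability at least $2/3$, for a fixed $\varepsilon\in(0,1)$. Note that the answer $0$ is always within $B$.
- *Log-partition estimation:* estimate $L_f$ within $1$ with probability at least $2/3$.
- *Sampling:* produce a point whose law is within total variation distance $1/2$ of $P_f$.

An algorithm evaluates $f$ by writing a rational point and a precision $p$. It receives an approximation within $2^{-p}$, at a cost of at least $p$, and it must succeed whichever valid approximations it receives. A sampler outputs a dyadic cube, which stands for a uniform point in that cube.

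The first bound is a standard Taylor argument, as in Vybíral (2014). All proofs for this section are in Appendix C.1.

**Proposition 1.** *Let $m\ge d$ and $0<\xi\le B$. From at most $2\cdot10^dB/\xi$ non-adaptive evaluations of $f\in\mathcal F_{d,m,B}$, one can construct a piecewise polynomial $\tilde f$ with $\|f-\tilde f\|_\infty\le\xi$.*

Replacing $f$ by $\tilde f$ changes $M_f$ and $L_f$ by at most $\xi$, and $P_f$ by less than $2\xi$ in total variation. With unlimited computation and $m=d$, the error after $n$ evaluations is thus at most
$$4\cdot10^d\,B\,n^{-1}\tag{1}$$
for each task. When time is counted, elementary methods give the following.

**Proposition 2.** *On $\mathcal F_{d,2,B}$, optimization can be done in time $(3\sqrt{d/\varepsilon})^d\,\mathrm{poly}(d,B)$. Sampling and log-partition estimation can be done in time $\min\{e^{2B},(20\sqrt B)^d\}\,\mathrm{poly}(d,B)$.*

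## 4 Running Time and a Sharp Exponent

In this section, we show that the methods of Proposition 2 have the optimal exponent, however smooth the potential is. Let $(B_d)$ be a sequence of positive integers, computable in time $\mathrm{poly}(d)$, such that
$$\frac{B_d}{d\log d}\longrightarrow b\in(0,\infty].$$
The *time exponent* of a task is the infimum of all $\kappa$ for which one algorithm solves it on $\mathcal F_{d,m,B_d}$, for every $d$, in time $O(d^{\kappa d})$. The three exponents are denoted $\kappa_{\rm opt}$, $\kappa_{\rm log}$ and $\kappa_{\rm samp}$.

**Theorem 1 (Time exponents).** *Let $2\le m\le\infty$, where $m$ may depend on $d$, and let $B_d\le d^{1+o(1)}$. Then*
$$\frac\sigma2\ \le\ \kappa_{\rm opt}\ \le\ \frac12,\qquad\quad \sigma\min\Big\{2b,\frac12\Big\}\ \le\ \kappa_{\rm log},\ \kappa_{\rm samp}\ \le\ \min\Big\{2b,\frac12\Big\}.$$
*In particular, all three exponents are positive under ETH and equal their upper bounds under SETH. The lower bounds do not require $B_d\le d^{1+o(1)}$.*

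**Corollary 1.** *Fix $a,c,\nu>0$. Suppose that an algorithm for one of the three tasks, given $(d,B,n)$, runs in time $n^\nu\mathrm{poly}(d,B)$ and has error at most $C_dB^an^{-c}$ on $\mathcal F_{d,d,B}$. Here the error is the expected absolute error, or the total variation distance for sampling. Then*
$$\limsup_{d\to\infty}\frac{\log C_d}{d\log d}\ \ge\ \frac{\sigma c}{2\nu}.$$

Both proofs are in Appendix C.2. Under ETH, no polynomial-time algorithm therefore attains (1). This remains so if we allow a further factor $d^{o(d)}$, any power of $B$, and any fixed positive power of $1/n$.

**Evaluations versus time:** For $m\ge d$ and $B\asymp d\log d$, the tasks require only $n=2^{O(d)}$ evaluations. Under ETH they require time $n^{\Omega(\log\log n)}$, even if the algorithm may make as many further evaluations as it likes.

**Two temperature regimes:** Under SETH, rejection sampling from the uniform distribution has the optimal exponent for $b\le1/4$. For $b\ge1/4$, a proposal built on a grid has the optimal exponent, and this exponent equals that of optimization.

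**Relationship with approximation:** For fixed even $m$, Krieg (2019) showed that uniform approximation to a fixed accuracy needs $d^{(1/2+o(1))d}$ evaluations. Raising $m$ to $d$ removes the superexponential factor from the number of evaluations. Theorem 1 shows that, under SETH, the whole factor remains in the running time.

## 5 Hard Potentials with Bounded Derivatives

The lower bounds encode about $\frac12d\log_2d$ Boolean variables in one point of the cube. We first make satisfiability locally checkable, and then turn local checks into a smooth function. The proofs for this section are in Appendices C.3 and C.4.

### 5.1 Local Tests with Short Advice

A reduction that multiplied the number of variables by a constant would lose that constant in the exponent. The following one keeps the variables unchanged.

**Proposition 3.** *Fix $k\ge3$, $\Delta\ge1$ and $\gamma\in(0,1)$. There is a polynomial-time randomized verifier with the following properties for all large $N$. It reads in full a $k$-CNF formula $\Phi$, with $N$ variables and at most $\Delta N$ clauses, and an advice string of $O(N/\log N)$ bits. It uses $\mathrm{polylog}(N)$ random bits and reads, non-adaptively, at most $N^\gamma$ bits of a string $z\in\{0,1\}^N$.*

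1. *If $z$ satisfies $\Phi$, then some advice makes it accept $z$ with probability $1$.*
2. *If $\Phi$ is unsatisfiable, then for every advice and every $z$ it accepts with probability at most $1/N$.*

*Remark 1.* Algebraic verifiers need a low-rate polynomial encoding of $z$, which we have no room to store. However, in characteristic two the encoding matrix is the sum of a low-rank matrix and a sparse one. The advice supplies the low-rank part, and the verifier computes the sparse part from a few bits of $z$.

### 5.2 Smooth Potentials from Local Tests

Write $[q]\doteq\{0,\dots,q-1\}$ and $\lambda\doteq2\sqrt{\log(2d)}$.

**Proposition 4.** *Let $q,t,D$ be positive integers with $2\pi\lambda tD\sqrt{2/d}\le1$. Let $A:[q]^d\to[0,1]$ be an average of $\{0,1\}$-valued functions, each depending on at most $t$ coordinates. Then the function $g:\mathbb R^d\to[0,1]$ defined in (5) satisfies:*

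1. *$2g-1\in\mathcal F_{d,\infty,1}$;*
2. *$g\le\max A$ everywhere;*
3. *if $\max A=1$, then $g\ge1-2qt/D$ on a subset of $[0,1]^d$ of volume at least $(2q\lambda)^{-d}$.*

*Remark 2.* Bounded partial derivatives allow only $O(1)$ large oscillations per unit length along a coordinate axis, but about $\sqrt d$ along a direction whose entries are all of order $d^{-1/2}$. We use an orthonormal basis of such directions, each of which stores one symbol from an alphabet of size almost $\sqrt d$.

## 6 Discussion

High-order smoothness makes a potential easy to reconstruct, which suggests that it should also make the potential easy to optimize or to sample from. Under SETH, in the regime of Theorem 1, derivatives beyond the second leave the leading exponent of the running time unchanged. Faster methods must therefore rely on other structure, such as concavity or bounds on all directional derivatives.

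**Limitations.** The lower bounds are informative only if $\sigma>0$, and they concern bit complexity rather than unit-cost real arithmetic. They do not exclude efficient algorithms in fixed dimension, or rates with unrestricted constants $C_{m,d}$, which is the formal convention of Holzmüller and Bach (2025). For sampling and log-partition estimation with $B=d^{1+\Omega(1)}$, the lower bound still holds but no longer matches Proposition 2.

## References

Aaronson, S. and Wigderson, A. (2009). Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory*, 1(1).

Abboud, A., Rubinstein, A., and Williams, R. (2017). Distributed PCP theorems for hardness of approximation in P. In *FOCS*.

Alman, J. and Williams, R. (2017). Probabilistic rank and matrix rigidity. In *STOC*.

Ben-Sasson, E., Kaplan, Y., Kopparty, S., Meir, O., and Stichtenoth, H. (2016). Constant rate PCPs for Circuit-SAT with sublinear query complexity. *Journal of the ACM*, 63(4).

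Ben-Sasson, E. and Sudan, M. (2006). Robust locally testable codes and products of codes. *Random Structures & Algorithms*, 28(4).

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Brent, R. P. (1976). Fast multiple-precision evaluation of elementary functions. *Journal of the ACM*, 23(2).

Croot, E., Lev, V. F., and Pach, P. P. (2017). Progression-free sets in $\mathbb Z_4^n$ are exponentially small. *Annals of Mathematics*, 185(1).

Dvir, Z. and Edelman, B. L. (2019). Matrix rigidity and the Croot–Lev–Pach lemma. *Theory of Computing*, 15.

Friedman, H. (1984). The computational complexity of maximization and integration. *Advances in Mathematics*, 53(1).

Gur, T., Ramnarayan, G., and Rothblum, R. (2020). Relaxed locally correctable codes. *Theory of Computing*, 16.

Gur, T. and Rothblum, R. (2018). Non-interactive proofs of proximity. *Computational Complexity*, 27.

Holzmüller, D. and Bach, F. (2025). Convergence rates for non-log-concave sampling and log-partition estimation. *Journal of Machine Learning Research*, 26.

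Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2).

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4).

Krieg, D. (2019). Uniform recovery of high-dimensional $C^r$-functions. *Journal of Complexity*, 50.

Lokshtanov, D., Marx, D., and Saurabh, S. (2018). Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 47(3).

Novak, E. and Woźniakowski, H. (2009). Approximation of infinitely differentiable multivariate functions is intractable. *Journal of Complexity*, 25(4).

Ron-Zewi, N. and Rothblum, R. (2020). Local proofs approaching the witness length. In *FOCS*.

Rudi, A., Marteau-Ferey, U., and Bach, F. (2025). Finding global minima via kernel approximations. *Mathematical Programming*, 209.

Talwar, K. (2019). Computational separations between sampling and optimization. In *NeurIPS*.

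Viderman, M. (2015). A combination of testability and decodability by tensor products. *Random Structures & Algorithms*, 46(3).

Vybíral, J. (2014). Weak and quasi-polynomial tractability of approximation of infinitely differentiable functions. *Journal of Complexity*, 30(2).

Woodworth, B., Bach, F., and Rudi, A. (2022). Non-convex optimization with certificates and fast rates through kernel sums of squares. In *COLT*.

# Supplementary Material

## A Related Work

**Smooth sampling and optimization.** The closest work is Holzmüller and Bach (2025), who determine the optimal rates in $n$ and $B$ for deterministic evaluation points and show that several specific polynomial-time methods miss them. Novak and Woźniakowski (2009) show that uniform approximation on $\mathcal F_{d,\infty,1}$ needs exponentially many evaluations. By Proposition 1, no bound on the number of evaluations can be superexponential in our regime when $m\ge d$.

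**Computational lower bounds.** Friedman (1984) relates maximization and integration of polynomial-time real functions to NP and #P, and Talwar (2019) gives computational separations between sampling and optimization. Lokshtanov et al. (2018) derive lower bounds of the form $2^{\Omega(d\log d)}$ from ETH for discrete problems. Our result needs, in addition, a single bound on derivatives of all orders, a constant relative accuracy, and no loss in the exponent.

**Short proofs.** The verifier of Proposition 3 has the access model of Gur and Rothblum (2018). Ben-Sasson et al. (2016) construct probabilistically checkable proofs of length $O(N)$ with $N^\gamma$ queries, and we follow them in routing constraints along the lines of a grid. Ron-Zewi and Rothblum (2020) approach the witness length using high-rate tensor codes and interaction. We can afford neither a constant-factor blow-up nor interaction. Sending a polynomial as advice comes from Aaronson and Wigderson (2009), and enumerating advice in a reduction from SETH comes from Abboud et al. (2017).

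**Coding ingredients.** The decomposition in Lemma 1 is the non-rigidity argument of Dvir and Edelman (2019), which rests on Croot et al. (2017) and follows Alman and Williams (2017). Lemma 2 is a weak form of the tensor-code tests of Ben-Sasson and Sudan (2006) and Viderman (2015). Lemma 3 is the relaxed correction of tensor codes, as in Gur et al. (2020). We prove all three for completeness. To our knowledge, their combination in Proposition 3 is new.

## B Notations

| Notation | Description |
|---|---|
| $M_f,\ L_f,\ P_f$ | Maximum, log-partition function and Gibbs distribution of $f$ |
| $\sigma$ | Supremum over $k$ of the exponent of $k$-SAT |
| $N,\ d$ | Number of Boolean variables, dimension of the cube |
| $q,\ t,\ D$ | Alphabet size, locality, order of the Fejér kernel |
| $\mathbb K,\ V,\ H$ | Field of characteristic two, additive subgroup, size of $V$ |
| $\mathcal C,\ \delta$ | Linear code in $\mathbb K^V$, lower bound on its relative distance |

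## C Proofs

### C.1 Proofs of Results in Section 3

*Proof of Proposition 1.* Let $J=\lceil(e/2)(2B/\xi)^{1/d}\rceil\le2.5\,(2B/\xi)^{1/d}$, and split the cube into $J^d$ equal subcubes. On a subcube with centre $c$, the Taylor polynomial of degree $d-1$ has error at most
$$B\,\frac{(d/2J)^d}{d!}\le B\Big(\frac e{2J}\Big)^d\le\frac\xi2 .$$
Replace each $\partial^\alpha f(c)$ by its forward difference quotient with step $\tau\le1/(2dJ)$. This uses only the points $c+\tau\alpha$ with $|\alpha|\le d-1$, of which there are at most $4^d$. Each quotient is an average of $\partial^\alpha f$ over points within $\ell_1$-distance $d\tau$ of $c$, so its error is at most $Bd\tau$. The polynomial therefore changes by at most $Bd\tau e^{d/2}$, which is at most $\xi/4$ for small $\tau$. Evaluations accurate to $\xi(\tau/2)^de^{-d/2}/4$ add at most $\xi/4$. The number of evaluations is at most $(4J)^d\le2\cdot10^dB/\xi$. ∎

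*Proof of Proposition 2.* If $|\varphi''|\le B$, then on an interval of length $h$ the function $\varphi$ exceeds its linear interpolant by at most $Bh^2/8$.

For optimization, take the grid of spacing $h=1/\lceil\sqrt{d/\varepsilon}\,\rceil$. Starting from a maximizer, move each coordinate in turn to the better of its two neighbouring grid values. The total loss is at most $dBh^2/8\le\varepsilon B/8$, so grid search succeeds.

For the other tasks, suppose that $e^f\le U$, that $\int U$ is known, and that we can sample from the density proportional to $U$. A proposal $x$ that is accepted with probability $e^{f(x)}/U(x)$ has law $P_f$, and the acceptance rate is $e^{L_f}/\int U$. If this rate is at least $p_0$, then $O(1/p_0)$ trials give a sample, and an estimate of the rate within a factor $2$, with probability $0.9$. The choice $U=e^B$ gives $p_0=e^{-2B}$.

For the second envelope, let $a\ge1$ be the least integer with $4^a\ge B$, and let $h=2^{-a}$. Take as nodes $x_i\in[0,1]$ the multiples of $h$, together with $2^{-j}$ and $1-2^{-j}$ for $a<j\le2a$. There are at most $6\sqrt B$ nodes. All gaps are at most $B^{-1/2}$, adjacent gaps are within a factor $2$, and the two end gaps are at most $1/B$. Let $\psi_i$ be the piecewise linear hat functions and $w_i=\int\psi_i$. We claim that, whenever $|\varphi'|,|\varphi''|\le B$,
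$$e^{\varphi}\le e^{1/8}\sum_ie^{\varphi(x_i)}\psi_i,\qquad\quad\sum_iw_ie^{\varphi(x_i)}\le e\int_0^1e^\varphi.\tag{2}$$

The first inequality follows from the interpolation bound and convexity of the exponential. For the second, let $\rho_i$ be the smaller gap at an interior node, so that $w_i\le3\rho_i/2$. Jensen's inequality gives
$$\int_{x_i-\rho_i}^{x_i+\rho_i}e^\varphi\ \ge\ 2\rho_i\,e^{\varphi(x_i)-1/6}\ \ge\ \frac2e\,w_ie^{\varphi(x_i)}.$$
At an end node, the bound on $\varphi'$ gives the same final lower bound for the integral over the adjacent gap. Almost every point lies in at most two of these intervals, which proves (2).

Applying (2) one coordinate at a time shows that
$$U(y)\doteq e^{d/8}\sum_{i_1,\dots,i_d}e^{f(x_{i_1},\dots,x_{i_d})}\prod_{j=1}^d\psi_{i_j}(y_j)$$
satisfies $e^f\le U$ and $\int U\le e^{9d/8}e^{L_f}$. Up to normalization, $U$ is an explicit mixture of at most $(6\sqrt B)^d$ product densities, and $6e^{9/8}<20$.

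Finally, both procedures can be run with $\mathrm{poly}(d,B)$ bits and coupled with their exact versions so that all decisions agree with probability $0.99$. Replacing a sample from $P_f$ by a uniform point in its dyadic cube of side $2^{-p}$ costs $O(dB2^{-p})$ in total variation. ∎

### C.2 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The upper bounds follow from Proposition 2. For the lower bounds, let $\theta_0=1/2$ for optimization and $\theta_0=\min\{2b,1/2\}$ otherwise. Suppose that the task can be solved in time $O(d^{\kappa d})$. Fix $k\ge3$, $\zeta>0$, and rationals $\theta\in(0,\theta_0)$ and $\gamma>0$ with $\theta+2\gamma<1/2$. By sparsification, it suffices to decide $2^{\zeta N}$ formulas $\Phi$ with at most $\Delta N$ clauses each.

*Construction.* Let $d$ be the least integer with $d\lfloor\theta\log_2d\rfloor\ge N$, so that $N=(1+o(1))\,\theta d\log_2d$. Set
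$$q=2^{\lfloor\theta\log_2d\rfloor},\qquad t=\lfloor N^\gamma\rfloor,\qquad D=qt\lceil\log d\rceil,\qquad\eta=\frac2{\lceil\log d\rceil}.$$
Pad $z\in\{0,1\}^N$ with unused bits and group its bits into $d$ symbols from $[q]$. For each advice string of Proposition 3, the acceptance probability is a function $A$ of the form required by Proposition 4. That proposition applies for large $N$, because
$$2\pi\lambda tD\sqrt{2/d}=d^{\theta+2\gamma-1/2+o(1)}\longrightarrow0 .$$
We obtain a function $g$, and run the algorithm on $f=B(2g-1)\in\mathcal F_{d,\infty,B}$, where $B=B_d$.

*Unsatisfiable formulas.* For every advice string, $g\le1/N\le\eta$ everywhere. Hence $M_f$ and $L_f$ are at most $-B+2\eta B$.

*Satisfiable formulas.* For some advice string, $g\ge1-\eta$ on a set of volume at least $d^{-(\theta+o(1))d}$. Then $M_f\ge B-2\eta B$. Since $\eta\to0$, the sign of an estimate of $M_f$ within $\varepsilon B$ separates the two cases.

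For the other two tasks we have $\theta<2b$, so there is a constant $c>0$ such that, for large $N$,
$$L_f\ \ge\ B-2\eta B-(\theta+o(1))\,d\log d\ \ge\ -B+cB .$$
An estimate of $L_f$ within $1$ therefore separates the cases. Moreover,
$$P_f(g\le2\eta)\le e^{-B+4\eta B-L_f}\le e^{-(c-4\eta)B}\longrightarrow0 .$$
A sampler thus returns a point with $g>2\eta$ with probability at least $1/2-o(1)$, whereas $g\le\eta$ everywhere for unsatisfiable formulas. As $g$ is $\frac12$-Lipschitz for the $\ell_1$-norm, $O(\log d)$ bits of each coordinate suffice to tell these outcomes apart. In all three tasks, $O(N)$ repetitions reduce the failure probability for each potential to $2^{-2N}$.

*Running time.* By (5), $g$ is an average of $2^{\mathrm{polylog}(N)}$ sums, each of at most $q^t=2^{o(N)}$ products of explicit trigonometric polynomials. Elementary functions can be evaluated in time quasi-linear in the precision (Brent, 1976). An evaluation that costs the algorithm $p$ steps can therefore be simulated in time $2^{o(N)}p\,\mathrm{polylog}(p)$. There are $2^{o(N)}$ advice strings, so the total time is
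$$2^{\zeta N+o(N)}\,d^{\kappa d}=2^{(\zeta+\kappa/\theta+o(1))N}.$$
Hence $\sigma_k\le\zeta+\kappa/\theta$. Letting $\zeta\to0$ and $\theta\to\theta_0$, and taking the supremum over $k$, gives $\kappa\ge\sigma\theta_0$. ∎

*Proof of Corollary 1.* Suppose the limit superior is smaller than a positive rational $\mu$. Take $B_d=d\lceil\log_2(d+1)\rceil$, so that $b>1/4$, and $n=\lceil d^{\mu d/c}\rceil$. The error tends to zero, so the algorithm solves the task for all large $d$, by Markov's inequality for the two estimation tasks. Proposition 2 handles the remaining $d$. The running time is $d^{\nu\mu d/c+O(1)}$, and Theorem 1 gives $\nu\mu/c\ge\sigma/2$. ∎

### C.3 Proof of Proposition 3

Implicit constants depend only on $k$, $\Delta$ and $\gamma$, and $N$ is large. Let $r=\lceil9/\gamma\rceil$, and let $H=2^s$ be the least power of two with $H^r\ge2k\Delta N$. Then $H^r=\Theta(N)$ and $s=\Theta(\log N)$. Let $\mathbb K$ be the smallest field of characteristic two with $|\mathbb K|\ge2(k+1)H$, and let $V\subset\mathbb K$ be an $\mathbb F_2$-subspace of size $H$. Set $h=\lceil H/s^2\rceil$ and $\delta=h/H\le1/2$.

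A *table* is a map $V^r\to\mathbb K$. Lines, planes and hyperplanes are always axis-parallel, and the distance between two tables is the fraction of entries where they differ. For a linear code $\mathcal C\subseteq\mathbb K^V$, the tensor code $\mathcal C^{\otimes r}$ consists of the tables whose lines all lie in $\mathcal C$. It is spanned by products of codewords, and has relative distance at least $\delta^r$ if $\mathcal C$ has relative distance at least $\delta$.

With the convention $0^0=1$, define
$$\mathcal C_0\doteq\Big\{w\in\mathbb K^V:\ \sum_{v\in V}v^ew(v)=0\ \text{ for }0\le e<h\Big\}.$$
Any $h$ columns of this Vandermonde system are independent, so $\mathcal C_0$ has relative distance at least $\delta$. Let $E\in\mathbb K^{\mathbb K\times V}$ be the matrix that maps $w\in\mathbb K^V$ to the values on $\mathbb K$ of its interpolating polynomial of degree less than $H$.

**Lemma 1.** *One can compute in time $\mathrm{poly}(H)$ a linear code $\mathcal C\subseteq\mathcal C_0$, of codimension $O(H/s^2)$ in $\mathbb K^V$, and a matrix $S$ with at most $H^{\gamma/3}$ non-zero entries per row, such that $Ew=Sw$ for all $w\in\mathcal C$.*

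*Proof.* Let $\Lambda$ be the polynomial of degree less than $H$ that equals $1$ at $0$ and vanishes on $V\setminus\{0\}$. Then $E_{\rho,v}=\Lambda(\rho+v)$. The rows of $E$ indexed by a coset $\rho_0+V$ form the matrix $(\varphi(a+v))_{a,v\in V}$, where $\varphi(v)=\Lambda(\rho_0+v)$. There are $O(1)$ such blocks.

Identify $V$ with $\mathbb F_2^s$ and write $\varphi$ as a multilinear polynomial over $\mathbb K$ in the $s$ bits. Fix $\tau\in(0,1/2)$ with binary entropy at most $\gamma/3$. Split $\varphi=\varphi_{\rm lo}+\varphi_{\rm hi}$, where $\varphi_{\rm lo}$ collects the monomials of degree at most $(1-\tau)s$.

The function $\varphi_{\rm hi}$ vanishes at every point of Hamming weight at most $(1-\tau)s$, so its support has size at most $H^{\gamma/3}$. Let the corresponding block of $S$ be $(\varphi_{\rm hi}(a+v))_{a,v}$.

Since $\mathbb K$ has characteristic two, the bits of $a+v$ are $a_i+v_i$. Thus $\varphi_{\rm lo}(a+v)$ is a multilinear polynomial of degree at most $(1-\tau)s$ in the bits of $a$ and $v$. Each of its monomials has degree at most $(1-\tau)s/2$ in $a$ or in $v$. Grouping monomials by this low-degree factor bounds the rank of $(\varphi_{\rm lo}(a+v))_{a,v}$ by
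$$2\sum_{j\le(1-\tau)s/2}\binom sj\ \le\ 2He^{-\tau^2s/2}=O(H/s^2).$$
So $E-S$ has rank $O(H/s^2)$, and $\mathcal C\doteq\mathcal C_0\cap\ker(E-S)$ has the required properties. ∎

Call a plane *faulty* for a table $Y$ if the restriction of $Y$ to it is not in $\mathcal C^{\otimes2}$.

**Lemma 2.** *For each $r\ge2$ there is a constant $K_r$ such that, for all $0<\epsilon\le\delta$, any table $Y$ on $V^r$ with at most a fraction $\epsilon^{K_r}$ of faulty planes is within distance $\epsilon$ of $\mathcal C^{\otimes r}$.*

*Proof.* For $r=2$ there is a single plane, and $K_2=1$ works. For $r\ge3$, choose an integer $a$ with $2^{a-r}\ge18r^2$, and set $\epsilon_1=\epsilon^a$ and $K_r=a(K_{r-1}+1)$.

Call a hyperplane *good* if at most a fraction $\epsilon_1^{K_{r-1}}$ of its planes are faulty. By Markov's inequality, at most $r\epsilon_1H$ of the $rH$ hyperplanes are not good. By induction, each good hyperplane $P$ carries a codeword $c_P\in\mathcal C^{\otimes(r-1)}$ within distance $\epsilon_1$ of $Y|_P$.

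Two non-parallel good hyperplanes *conflict* if their codewords differ on their intersection. They then differ in at least $(\delta H)^{r-2}$ points, at each of which one of them differs from $Y$. There are at most $r\epsilon_1H^r$ pairs $(P,u)$ with $c_P(u)\ne Y(u)$, and each such $u$ lies on $r-1$ other hyperplanes. So there are at most $r^2\epsilon_1\delta^{2-r}H^2$ conflicts.

Call a good hyperplane *heavy* if it has at least $\delta H/4$ conflicts. Discard the hyperplanes that are heavy or not good. Their number is at most
$$8r^2\epsilon_1\delta^{1-r}H+r\epsilon_1H\ \le\ 9r^2\epsilon^{a-r}\cdot\epsilon H\ \le\ \epsilon H/2 .$$

The remaining hyperplanes have no conflicts among themselves. Indeed, suppose that $P$ and $P'$ conflict. As $r\ge3$, there is a line in $P\cap P'$ on which $c_P$ and $c_{P'}$ differ, and they differ in at least $\delta H$ of its points. At least $\delta H/2$ of the hyperplanes normal to this line through these points are good, and each of them conflicts with $P$ or $P'$. Hence $P$ or $P'$ is heavy.

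Let $A_1,A_2\subseteq V$ index the remaining hyperplanes normal to the first and second axes. Each set omits fewer than $\delta H$ points, so a word of $\mathcal C$ is determined by its restriction to either set. Choose $I\subseteq A_1$ such that restriction $\mathcal C\to\mathbb K^I$ is bijective. There is then a codeword $c\in\mathcal C^{\otimes r}$ with $c|_P=c_P$ for all $P$ indexed by $I$.

For $P'$ indexed by $A_2$, the codewords $c|_{P'}$ and $c_{P'}$ agree wherever $u_1\in I$, so they are equal. For $P$ indexed by $A_1$, the codewords $c|_P$ and $c_P$ then agree wherever $u_2\in A_2$, so they are equal too. The distance from $Y$ to $c$ is therefore at most $\epsilon/2+\epsilon_1\le\epsilon$. ∎

The *spot check* of a table $Y$ at $u\in V^r$ draws a uniform $u'\in V^r$ and forms the points $u^{(j)}=(u'_1,\dots,u'_j,u_{j+1},\dots,u_r)$. For each $j=1,\dots,r$, it checks that $Y$ is in $\mathcal C$ on the line through $u^{(j-1)}$ in direction $j$.

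**Lemma 3.** *If $Y$ is within distance $\delta^r/2$ of $c\in\mathcal C^{\otimes r}$ and $Y(u)\ne c(u)$, then the spot check at $u$ rejects with probability at least $\delta^r/2$.*

*Proof.* Let $\mathcal E_j$ be the event that one of the first $j$ lines fails or $Y(u^{(j)})\ne c(u^{(j)})$. The event $\mathcal E_0$ is certain. If the $j$-th line passes and $Y(u^{(j-1)})\ne c(u^{(j-1)})$, then $Y$ and $c$ differ on at least a fraction $\delta$ of that line. Hence $\Pr(\mathcal E_j)\ge\delta\Pr(\mathcal E_{j-1})$, and $\Pr(\mathcal E_r)\ge\delta^r$. Since $u^{(r)}$ is uniform, $Y(u^{(r)})\ne c(u^{(r)})$ has probability at most $\delta^r/2$. ∎

*Proof of Proposition 3.* We proceed in five steps.

**Step 1: equations along lines.** Assign a distinct cell of $V^r$ to each literal occurrence of $\Phi$, so that each clause lies on a single line in the first direction. This is possible because $H^{r-1}\lfloor H/k\rfloor\ge\Delta N$. Let $\pi$ be a permutation of $V^r$ that cycles through the occurrences of each variable and fixes the unused cells.

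We can write $\pi=\pi_1\circ\dots\circ\pi_{2r-1}$, where each $\pi_j$ changes only one fixed coordinate. To see this, form the bipartite multigraph on two copies of $V^{r-1}$ that has, for each cell $u$, an edge from the last $r-1$ coordinates of $u$ to those of $\pi(u)$. It is $H$-regular, so it splits in polynomial time into perfect matchings labelled by $V$. First change the first coordinate of each cell to the label of its edge. Then apply the corresponding matching within each hyperplane, and finally correct the first coordinate. Recursing on the middle step gives $2r-1$ factors.

Consider unknown tables $W=(W_0,\dots,W_{2r-2})$, with $W_{2r-1}\doteq W_0$, and the equations
$$\prod_{u\in\text{clause}}\big(W_0(u)-\beta_u\big)=0\ \text{ for each clause},\qquad W_j(u)-W_{j-1}(\pi_j(u))=0\ \text{ for }1\le j\le2r-1,\ u\in V^r.\tag{3}$$
Here $\beta_u\in\{0,1\}$ is the value of the variable that makes the literal at $u$ true.

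For $z\in\{0,1\}^N$, let $W_0^z$ hold the value of the relevant variable in each used cell and $0$ elsewhere, and let $W_j^z=W_{j-1}^z\circ\pi_j$. Each entry of these tables is $0$ or a single bit of $z$, and they solve (3) if $z$ satisfies $\Phi$.

Conversely, any solution of (3) over $\mathbb K$ has $W_0=W_0\circ\pi$, so it assigns one field element to each variable. Every clause contains a cell with $W_0(u)=\beta_u$. Replacing non-Boolean values by $0$ therefore gives a satisfying assignment.

The equations form $2r$ families, indexed by $j$, with the clauses as family $0$. Each family has a direction and consists of equations $Q_{j,u}=0$ for $u\in V^r$. Here $Q_{j,u}$ has degree at most $k$ in the entries of the tables on the line through $u$ in that direction. For family $0$, we attach each clause to its first cell and take $Q_{0,u}=0$ elsewhere.

**Step 2: polynomials.** Fix a family $j$, and write $u=(a,\ell)$, where $a\in V$ is the coordinate in its direction and $\ell\in V^{r-1}$. Let $\widehat W_{i,a}$ be the polynomial of individual degrees less than $H$ that interpolates $\ell\mapsto W_i(a,\ell)$. Interpolate each coefficient of $Q_{j,(a,\ell)}$ in $\ell$ in the same way, and substitute $\widehat W_{i,a'}$ for the variable $W_i(a',\ell)$. This gives a polynomial $R^W_{j,a}$ in $r-1$ variables, of individual degrees at most $(k+1)(H-1)<|\mathbb K|/2$, with
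$$R^W_{j,a}(\ell)=Q_{j,(a,\ell)}(W)\qquad\text{for }\ell\in V^{r-1}.$$
For $1\le p\le r-1$ and $0\le e<h$, define the polynomial in $r-2$ variables
$$T^W_{j,a,p,e}(\rho)\doteq\sum_{v\in V}v^e\,R^W_{j,a}(\rho_1,\dots,\rho_{p-1},v,\rho_p,\dots,\rho_{r-2}).$$
If $W$ solves (3), then every $R^W$ vanishes on $V^{r-1}$ and every $T^W$ vanishes on $V^{r-2}$.

**Step 3: the verifier.** Fix a linear complement of $\mathcal C^{\otimes r}$ in the space of tables. By Lemma 1, its dimension is at most $rH^{r-1}\cdot O(H/s^2)=O(N/s^2)$. The advice consists of:

- tables $X_0,\dots,X_{2r-2}$ in this complement;
- for each $(j,a,p,e)$, a polynomial $T'_{j,a,p,e}$ in $r-2$ variables, of individual degrees less than $|\mathbb K|/2$, that vanishes on $V^{r-2}$.

The second part has $O(Hh|\mathbb K|^{r-2})=O(N/s^2)$ coefficients. A field element has $O(s)$ bits, so the advice has $O(N/\log N)$ bits. Malformed advice is rejected.

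Let $Y_i\doteq W_i^z-X_i$. Reading an entry of $Y_i$ takes at most one bit of $z$. For $y\in\mathbb K^{r-1}$, the verifier uses
$$\widehat X_{i,a}(y)+\sum_{\ell\in V^{r-1}}\Big(\prod_{p=1}^{r-1}S_{y_p,\ell_p}\Big)\,Y_i(a,\ell)\tag{4}$$
as its *claimed value* of $\widehat W_{i,a}(y)$. This reads at most $H^{\gamma r/3}$ entries, at positions that do not depend on $z$. Claimed values of $R$ and $T$ are computed from these by the formulas of Step 2.

By Lemma 1, $S^{\otimes(r-1)}$ and $E^{\otimes(r-1)}$ agree on $\mathcal C^{\otimes(r-1)}$. This gives the following property.

$(\ast)$ *If all entries read in (4) agree with codewords $c_i\in\mathcal C^{\otimes r}$, then the claimed values are the true values for the tables $W_i=X_i+c_i$.*

> **Algorithm 1:** One round of the verifier. Reject if any check fails.
>
> 1. For each $i$, check that a uniformly random plane is not faulty for $Y_i$.
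> 2. Draw $\ell\in V^{r-1}$ uniformly. Check that all claimed values $R_{j,a}(\ell)$ are zero.
> 3. Draw $\rho\in\mathbb K^{r-2}$ uniformly. Check that all claimed values $T_{j,a,p,e}(\rho)$ equal $T'_{j,a,p,e}(\rho)$.
> 4. With one fresh $u'$, spot check every entry read in lines 2 and 3.

Lines 2 and 3 involve $O(H)$ points $y$, and $O(H)$ instances of (4) for each of them. A spot check reads at most $rH$ entries. One round therefore uses $O(\log N)$ random bits and reads $O(H^{3+\gamma r/3})=O(N^{2\gamma/3})$ bits of $z$, non-adaptively. It runs in polynomial time.

**Step 4: completeness.** Let $z$ satisfy $\Phi$. Choose $X_i$ so that $Y_i\in\mathcal C^{\otimes r}$, and let $T'=T^{W^z}$. This advice is well formed. Lines 1 and 4 pass because the $Y_i$ are codewords, and lines 2 and 3 pass by $(\ast)$.

**Step 5: soundness.** Let $\Phi$ be unsatisfiable, fix any $z$ and any well-formed advice, and set $\epsilon=\delta^r/2$. If some $Y_i$ is farther than $\epsilon$ from $\mathcal C^{\otimes r}$, then line 1 rejects with probability at least $\epsilon^{K_r}$, by Lemma 2.

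Otherwise, choose codewords $c_i$ within $\epsilon$ of $Y_i$, and let $W_i=X_i+c_i$. These tables do not solve (3), so some $R^W_{j,a}$ is not identically zero on $V^{r-1}$. There are two cases.

- All the $T^W_{j,a,p,e}$ for this $(j,a)$ vanish on $V^{r-2}$. Then the restriction of $R^W_{j,a}$ to $V^{r-1}$ is a non-zero word of $\mathcal C_0^{\otimes(r-1)}$. It is non-zero at a uniform $\ell$ with probability at least $\delta^{r-1}$.
- One of them does not vanish on $V^{r-2}$. It then differs from the corresponding $T'$. Their difference has individual degrees less than $|\mathbb K|/2$, so it is non-zero at a uniform $\rho$ with probability at least $2^{2-r}\ge\delta^{r-1}$.

In both cases, with probability at least $\delta^{r-1}$ over $(\ell,\rho)$, the true values for $W$ fail line 2 or line 3. Fix such a pair. If every entry read agrees with the $c_i$, the verifier rejects by $(\ast)$. If some entry does not, line 4 rejects with probability at least $\delta^r/2$, by Lemma 3.

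One round thus rejects with probability at least $\min\{\epsilon^{K_r},\delta^{2r-1}/2\}\ge(\log N)^{-O(1)}$. Repeating it independently $\mathrm{polylog}(N)$ times brings the acceptance probability below $1/N$, with at most $N^\gamma$ bits of $z$ read in total. ∎

### C.4 Proof of Proposition 4

Consider the Fejér kernel
$$F_D(y)\doteq\sum_{|j|<D}\Big(1-\frac{|j|}D\Big)e^{2\pi\mathrm ijy}=\frac1D\Big(\frac{\sin\pi Dy}{\sin\pi y}\Big)^2,$$
and set $\phi_a(y)\doteq\int_{a/q}^{(a+1)/q}F_D(y-w)\,\mathrm dw$ for $a\in[q]$. The $\phi_a$ are non-negative, $1$-periodic trigonometric polynomials of degree less than $D$, and they sum to $1$.

Let $O$ be the Hartley matrix, with entries $O_{ij}=d^{-1/2}\big(\cos(2\pi ij/d)+\sin(2\pi ij/d)\big)$. It is orthogonal, and $|O_{ij}|\le\sqrt{2/d}$. Define
$$g(x)\doteq\mathbb E\,A(Z),\qquad Z_1,\dots,Z_d\text{ independent},\qquad\Pr(Z_j=a)=\phi_a\big(\lambda(Ox)_j\big).\tag{5}$$
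Then $0\le g\le\max A$ on all of $\mathbb R^d$, which proves item 2.

*Item 1.* Each term of $A$ depends on at most $t$ coordinates. Hence $g$ is a finite linear combination of exponentials $e^{\mathrm i\omega\cdot x}$ with $\omega=2\pi\lambda O^{\intercal}w$, where $w\in\mathbb Z^d$ has at most $t$ non-zero entries, each of absolute value less than $D$. Therefore
$$\|\omega\|_\infty\le2\pi\lambda tD\sqrt{2/d}\le1 .$$
Bernstein's inequality (Boas, 1954, Chapter 11) states that an entire function $G$ of exponential type at most $1$, bounded on $\mathbb R$, satisfies $\sup_{\mathbb R}|G'|\le\sup_{\mathbb R}|G|$. It applies in each coordinate to $2g-1$ and to all of its partial derivatives. By induction,
$$\sup_{\mathbb R^d}|\partial^\alpha(2g-1)|\le\sup_{\mathbb R^d}|2g-1|\le1\qquad\text{for every }\alpha .$$

*Item 3.* Let $A(z)=1$, so that every term of $A$ equals $1$ at $z$. Let $\Omega$ be the product over $j$ of the middle halves of the intervals $[z_j/q,(z_j+1)/q]$. It has volume $(2q)^{-d}$.

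Suppose that $\lambda Ox\in\Omega+\mathbb Z^d$. Since $F_D(y)\le1/(4Dy^2)$ for $0<|y|\le1/2$,
$$\Pr(Z_j\ne z_j)\le\int_{1/(4q)\le|y|\le1/2}F_D(y)\,\mathrm dy\le\frac{2q}D .$$
A union bound over the coordinates of each term gives $g(x)\ge1-2qt/D$.

It remains to bound the volume of the set of such $x$ in the cube. Let $x_0$ be the centre of the cube and fix $y\in\Omega$. Round the coordinates of $\lambda Ox_0-y$ independently and without bias to adjacent integers, obtaining $v\in\mathbb Z^d$. The point $x=\lambda^{-1}O^{\intercal}(y+v)$ satisfies
$$x-x_0=\lambda^{-1}O^{\intercal}(v-\mathbb Ev).$$
The columns of $O$ are unit vectors, so Hoeffding's inequality gives
$$\Pr\big(\|x-x_0\|_\infty>1/2\big)\le2d\,e^{-\lambda^2/2}=\frac1{2d}<1 .$$
Every $y\in\Omega$ thus has an integer translate in $\lambda O[0,1]^d$. It follows that $\lambda O[0,1]^d\cap(\Omega+\mathbb Z^d)$ has volume at least $(2q)^{-d}$. Its preimage under $x\mapsto\lambda Ox$ has volume at least $(2q\lambda)^{-d}$, as required. ∎
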